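# Continuous Feedback versus Private Lanes in Asynchronous Multi-Robot Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a robot team can be abstracted into individual transition systems whose transitions may be requested at arbitrary times. The agents are fully actuated and occupy balls of radius $r$. The controller may be centralized and dynamic, but it must work for all request times and depend continuously on them. Consider a 3D workspace of radius $r_0$ with arbitrary obstacles, in which each region of interest has clearance proportional to its size. We prove that if such a controller exists, then agents smaller by a factor $O(\sqrt{\log(r_0/r)})$ can be given disjoint private lanes, and so need not sense each other or communicate. We also prove that this factor is optimal. For sufficiently isolated regions in a convex 3D workspace, such a controller exists exactly when all users of each region fit simultaneously against its boundary. In a convex planar workspace, sufficiently small agents with a common connected, symmetric transition graph admit one exactly when there are at most two agents or the graph is a path or a cycle.

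## I. INTRODUCTION

Temporal logic planning for a robot team starts from a finite abstraction of its motion. Ideally, each agent has its own transition system, so that plans can be computed separately. This is justified only if an agent can execute a transition whatever the others are doing. In particular, it should not matter when another agent finishes a task and moves on.

Several works pursue this goal. Decentralized abstractions with a common time step are built in [2], and local tasks for point agents under distance constraints are treated in [3]. The closest work is that of Verginis and Dimarogonas [1], who use continuous feedback to move mobile manipulators safely among regions of interest. They analyze one round of simultaneous transitions, and suggest in their Remark 2 that agents can proceed independently if the regions are far enough apart. Their later scheme [4] lets one agent at a time pursue its goal. Conflicts on prescribed paths are resolved by priorities in [5] and, for generic encounters, by continuous decision dynamics in [6].

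On the negative side, a continuous system cannot reliably decide which of two requests goes first [7], [8]. This rules out mutual exclusion. It leaves open which abstractions are possible, because robots can also step aside or change routes.

In this work we address that question for all controllers that depend continuously on the request times. Theorem 1 shows that in 3D, under a clearance assumption on the regions, any such controller can be replaced by private lanes at the cost of a factor $O(\sqrt{\log(r_0/r)})$ in agent radius. Theorem 2 constructs workspaces where feedback gains this factor. Theorems 3 and 4 give exact conditions for isolated regions in convex 3D workspaces, and for small planar agents with a common symmetric transition graph.

It follows that the suggestion in [1] is false as a guarantee for all request times, and Theorem 3 supplies the missing hypothesis in 3D. The results do not concern discrete arbitration, or almost sure arrival without a deadline.

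The proofs borrow several ideas. Passing from cuts to routes follows [10]–[13], and the use of expanders to separate the two comes from [10]. The 3D wiring is in the spirit of [14], and Lemma 5 adapts the tight-set method of [15]. The planar invariant is the triodic Wu number [16], and the tracking law is a funnel controller [17].

Section II collects background, Section III defines the problem, and Section IV proves the results. Section V gives examples and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

The closed ball with center $p$ and radius $r$ is $\mathcal B(p,r)$. For a set $S$ of vertices of a graph, $\partial S$ is the set of edges leaving $S$, and $y(S)=\sum_{v\in S}y(v)$. We write $[t]=\min\{1,\max\{0,t\}\}$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

### B. Zeros, Tree Metrics and Expanders

**Proposition 1** (Poincaré–Miranda [9]). Let $f:[0,1]^N\to\mathbb R^N$ be continuous, with $f_i\le0$ where $s_i=0$ and $f_i\ge0$ where $s_i=1$. Then $f$ has a zero.

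**Proposition 2** [11]. For every metric $\mathsf d$ on $n\ge2$ points there is a random edge-weighted tree, containing these points as vertices, whose metric satisfies $\mathsf d_T\ge\mathsf d$ and $\mathbb E\,\mathsf d_T\le C\log n\cdot\mathsf d$ for every pair.

**Proposition 3** [18]. For some $h_0>0$ and arbitrarily large $n$, there is a 3-regular graph on $n$ vertices with $|\partial S|\ge h_0|S|$ whenever $|S|\le n/2$.

## III. PROBLEM FORMULATION

Let $\mathcal W\subset\mathcal B(0,r_0)\subset\mathbb R^d$ be open, with $d\in\{2,3\}$. It contains disjoint regions $\pi_k=\mathcal B(p_k,r_k)$, $k=1,\dots,K$. There are $N$ agents with dynamics
$$M_i(q_i)\ddot q_i+h_i(q_i,\dot q_i)=u_i. \tag{1}$$
Here $M_i$ is positive definite, and $M_i,h_i$ are locally Lipschitz and possibly unknown. The first $d$ coordinates of $q_i$ form the base position $x_i$. The body of agent $i$ is $\mathcal B(x_i,r)$, where $r<\min_k r_k$. The agent is *in* $\pi_k$ if its body is contained in $\pi_k$. A configuration is *safe* if the bodies are disjoint and contained in $\mathcal W$.

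The desired transition system $\mathcal T_i$ is a loopless directed graph on a set $\mathcal K_i$ of at least two regions, all reachable from an initial one. A *schedule* gives each agent a walk from its initial region, and a positive request time for each step. An agent requests a step only after its previous step is completed.

We allow two conventions for completion. In the *timed* one, a step is completed $T$ time units after its request, where the deadline $T$ is fixed by the controller. In the *untimed* one, it is completed when the whole body first enters the interior of the target.

**Definition 1.** A controller, together with one initial state, assigns a trajectory $x(\cdot)$ to each schedule, with $x(t)$ depending only on requests made before $t$. It is *continuous* if, for fixed finite walks, $x(t)$ is jointly continuous in $t$ and the request times. It is *blind* if each $x_i(\cdot)$ depends only on the requests of agent $i$.

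Continuity holds for every forward complete, locally Lipschitz closed loop whose vector field depends on the agents' current targets. This includes adaptive potential-based laws of the kind used in [1], even with global information. First-come-first-served rules, hysteresis and sampling are in general not continuous.

**Definition 2.** A controller is *sound* if, for every schedule:

1. the configuration is always safe;
2. every requested transition $(k,k')$ is completed in finite time, and during it the body meets no region other than $\pi_k,\pi_{k'}$;
3. each agent is in its initial region until its first request, and in its latest target from each completion until its next request.

The second condition is taken from [1, Def. 3]. All necessary conditions below hold in both conventions, and all controllers that we construct are timed.

The first two theorems use the following assumption.

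**Assumption 1.** We have $d=3$, and the balls $\mathcal B(p_k,14r_k)$ are disjoint and contained in $\mathcal W$.

**Problem 1.** Determine when a sound continuous controller exists, and how much it can gain over a blind one.

## IV. MAIN RESULTS

### A. From Controllers to Geometry

Given $k_i\in\mathcal K_i$, let $Y_i$ be the star with center $k_i$ and one unit segment for each transition leaving $k_i$.

**Lemma 1.** Suppose a sound continuous controller exists. For any choice of the $k_i$, there is a continuous map $F$ from $\prod_iY_i$ to the safe configurations such that:

1. if $s_i$ is the vertex $k$, then agent $i$ at $F_i(s)$ is in $\pi_k$;
2. if $s_i$ is on the edge $(k_i,k)$, then its body meets no other region.

If the controller is blind, $F_i$ depends only on $s_i$.

*Proof.* Bring the agents to the regions $k_i$ by a fixed schedule, and let $t_0$ be a later time. Consider at most one further request per agent.

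There is a $T$ such that a request made at $t_0$ is completed by $t_0+T$, whatever the others do. In the timed case this is the definition. In the untimed case, fix the transitions and let the request times $\tau$ range over the compact set $\{\tau\in[t_0,\infty]^N:\tau_i=t_0\}$. For each $\tau$, agent $i$ lies in the interior of its target at some time. By continuity and causality, it does so at the same time for all nearby $\tau$. Compactness gives $T$, since there are finitely many choices of $i$ and of the transitions.

Let $|s_i|$ be the distance of $s_i$ from the center. Let agent $i$ request the edge containing $s_i$ at time $t_0+T-T|s_i|$, and put $F(s)=x(t_0+T)$. By causality, the edge is irrelevant when $|s_i|=0$. The claims follow from Definitions 1 and 2. ∎

**Lemma 2.** Suppose a sound continuous controller exists. For each agent $i$ in a set $I$, choose a transition and a continuous function $f_i$. Assume that $f_i(x_i)\le0$ when the agent is in one end region of the transition, and $f_i(x_i)\ge0$ when it is in the other. Then some safe configuration has $f_i(x_i)=0$ for all $i\in I$.

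*Proof.* Restrict $F$ to the chosen edges and apply Proposition 1 to the functions $\pm f_i\circ F_i$. ∎

For the converse direction we need a tracking law.

**Lemma 3.** Let $q_i^d$ be a $C^2$ reference that is bounded together with two derivatives. Put $e=q_i-q_i^d$ and $\nu=\dot e+e$. If $\|e(0)\|,\|\nu(0)\|<\varepsilon$, then
$$u_i=-\nu/(\varepsilon^2-\|\nu\|^2) \tag{2}$$
keeps $\|e\|<\varepsilon$ for all time, with bounded input.

*Proof.* While $\|\nu\|<\varepsilon$, the equation $\dot e=-e+\nu$ gives $\|e\|<\varepsilon$ and $\|\dot e\|<2\varepsilon$. The state thus stays in a compact set, and (1) gives
$$\tfrac12\tfrac{d}{dt}\|\nu\|^2\le b-a\|\nu\|^2/(\varepsilon^2-\|\nu\|^2)$$
for some $a,b>0$. Hence $\|\nu\|$ stays bounded away from $\varepsilon$. ∎

A *lane system* gives agent $i$ a resting point in each region of $\mathcal K_i$, with the body in the interior of that region. For each transition it also gives a path between the two resting points. Along this path the body stays in $\mathcal W$ and avoids all other regions. Paths of different agents must be more than $2r$ apart.

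A lane system yields a blind sound continuous controller for initial states near the resting points. Indeed, all its conditions have a positive margin. We can therefore smooth the paths, traverse them from rest to rest, and apply (2) with small $\varepsilon$.

### B. Feedback Can Be Replaced by Lanes

**Theorem 1.** Under Assumption 1, if a sound continuous controller exists for radius $r$, then a lane system exists for radius $c\,r/\sqrt{\log(r_0/r)}$. The workspace, regions and transition systems are unchanged.

We first record a routing fact.

**Lemma 4.** In the grid $\{1,\dots,b\}^3$, consider a list of pairs of boundary points in which each point occurs $O(1)$ times. The pairs can be joined by grid paths that use each point $O(1)$ times.

*Proof.* First lead every endpoint to the bottom layer. From the top, go straight down. From $(1,y,z)$ or $(b,y,z)$, go to $(z,y,z)$ and then down, and treat the other two sides symmetrically. Every axis-parallel line is used $O(1)$ times.

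Now color the resulting pairs $\big((x,y,1),(x',y',1)\big)$ so that pairs with equal $y$, or equal $x'$, get different colors. Greedy coloring needs $O(b)$ colors. Let $z$ be the color modulo $b$, and route the pair through $(x,y,z)$, $(x',y,z)$ and $(x',y',z)$. Again every line is used $O(1)$ times. ∎

*Proof of Theorem 1.* **Step 1: a cut condition.** Tile space by closed cubes of side $a=r/2$. For each $k$, choose a cube made of grid cubes that contains $\mathcal B(p_k,2r_k)$ and has side at most $5r_k$. Call it the *core*, and call the concentric cube of three times its side the *block*. The block lies within distance $8\sqrt3\,r_k<14r_k$ of $p_k$.

The *cells* are the blocks and the remaining grid cubes contained in $\mathcal W$. Form a graph on the cells, with one edge for each grid square shared by two cells. Its total number of vertices and edges is $n=O((r_0/r)^3)$. Identify each region with its block. Say that a set $S$ of cells *splits* $i$ if it contains some but not all of $\mathcal K_i$. We claim that
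$$|\{i:S\text{ splits }i\}|\le|\partial S|. \tag{3}$$

Let $U$ be the union of the cells in $S$, and $U'$ the union of the others. Every split agent has a transition between $U$ and $U'$. Apply Lemma 2 with $f_i=\operatorname{dist}(\cdot,U)-\operatorname{dist}(\cdot,U')$. In the resulting configuration, all grid cubes containing $x_i$ lie in $\mathcal W$, since their diameter is less than $r$. Thus $x_i\in U\cap U'$.

These cubes are linked through faces containing $x_i$, so $x_i$ lies on a square of $\partial S$. A square holds at most one center, which proves (3).

**Step 2: subgraphs with small overlap.** By (3), each $\mathcal K_i$ lies in one component of the graph, and we treat the components separately. Give the edges positive lengths $w_e$, and apply Proposition 2 to the shortest-path metric. A tree edge $\epsilon$, of length $l_\epsilon$, divides the cells into a set $S_\epsilon$ and its complement.

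The subtree spanning $\mathcal K_i$ consists of the edges for which $S_\epsilon$ splits $i$. Walk around this subtree, and join consecutive members of $\mathcal K_i$ by shortest paths in the graph. This gives a connected subgraph $\mathcal H_i\supseteq\mathcal K_i$ of at most twice the length of the subtree. By (3),
$$\sum_i w(\mathcal H_i)\le2\sum_\epsilon l_\epsilon|\partial S_\epsilon|=2\sum_{e=vv'}\mathsf d_T(v,v').$$
The right side has expectation at most $C\log n\sum_ew_e$.

Since the lengths were arbitrary, the minimax theorem gives a random tuple $(\mathcal H_i)$ that uses every edge at most $C\log n$ times in expectation. Sample the $\mathcal H_i$ independently from their marginals. The Chernoff bound and a union bound give a choice that uses every edge at most $L=O(\log n)$ times.

**Step 3: a finer grid.** Let $m=\lceil C\sqrt L\rceil$, and divide space into *voxels* of side $\delta=a/m$. On each square used by $\mathcal H_i$, give agent $i$ its own voxel face. The two adjacent voxels are *terminals* of $i$.

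For $k\in\mathcal K_i$, give agent $i$ a further terminal resting on top of the core, within horizontal distance $r_k/2$ of $p_k$. These can be chosen distinct, because (3) applied to the block shows that only $O((r_k/a)^2)$ agents use it.

In each cell, list the terminals of each agent and pair consecutive ones. In an ordinary cell, join the pairs by Lemma 4. A block without its core consists of 26 cubes, each $b$ voxels wide for some $b$, and has $O(b^2)$ pairs. For each pair choose a chain of face-adjacent cubes. Spread the pairs evenly over each common face, and apply Lemma 4 in every cube.

Each agent now has a face-connected set of voxels in $\mathcal W$, outside the cores, containing all its terminals. Every voxel is used by $O(1)$ agents.

**Step 4: disjoint lanes.** Fix a sufficiently large constant number of interior points on each voxel face, in a translation-invariant way. When an agent uses two adjacent voxels, give it its own point on their common face. Also give it a point on the bottom face of each of its terminals above a core.

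Within each voxel, join the points of each agent by a polygonal tree that otherwise lies in the interior. In three dimensions, these trees can be chosen disjoint. Up to translation and scaling there are finitely many patterns, and we fix one solution for each. The networks of different agents are then at least $c\delta$ from each other and from the complement of $\mathcal W$.

Finally, extend each point on top of a core vertically down to the height of $p_k$, and take its end as the resting point. These segments preserve the separation. A transition ascends one segment, follows the network outside the cores, and descends another. This is a lane system for radius $c\delta/3$. ∎

### C. The Factor Is Optimal

**Theorem 2.** There are instances satisfying Assumption 1, with $r_0/r$ arbitrarily large and one transition per agent, with the following property. A sound continuous controller exists for radius $r$, but no blind one exists for any radius above $C\,r/\sqrt{\log(r_0/r)}$.

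The workspace will model an expander with a gate on each edge. A lane reserves space in about $\log n$ gates, whereas a moving agent occupies only one at a time. Feedback exploits this by diverting traffic from crowded gates. Agents change routes by sliding through horizontal gaps that are too thin to carry many lanes.

Fix a graph from Proposition 3 and a large constant $B$. Call $S$ *small* if $|S|\le n/2$. A nonnegative vertex weighting $y$ is *admissible* if its total is at most $4n$ and
$$\phi(S):=B|\partial S|-y(S)\ge0\quad\text{for all small }S.$$
The *slack* of a vertex is the minimum of $\phi$ over the small sets containing it.

**Lemma 5.** For admissible $y$, the vertices of slack at least 2 induce a connected graph of diameter at most $C_0\log n$, where $C_0$ is a constant.

*Proof.* Choose $B\ge4$ so that $0<\varepsilon:=4/(Bh_0-2)\le\min\{1/4,h_0/18\}$. Call a small set *tight* if $\phi<2$ on it. The function $\phi$ is submodular and nonnegative on small sets. Hence a union $U'$ of $j$ tight sets has $\phi(U')\le2j$, and we may take $j\le|U'|$.

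If $U'$ is small, this gives $Bh_0|U'|-4n\le2|U'|$, so $|U'|\le\varepsilon n$. Adding tight sets one at a time shows that the union $U$ of all of them has size at most $\varepsilon n$.

Let $X$ be small and disjoint from $U$, with $a$ edges to $U$ and $b$ other outgoing edges. If $|X|\le n/4$, cover its neighbors in $U$ by a union $U'$ of at most $a$ tight sets. Then
$$0\le\phi(U'\cup X)\le2a+B(b-a).$$
Thus $b\ge a/2$, and so $b\ge h_0|X|/3$. If $|X|>n/4$, the last bound follows from $a\le3\varepsilon n$.

Balls in the graph outside $U$ therefore grow by a factor $1+h_0/9$ per step until they exceed $n/2$ vertices. Any two balls of that size meet. ∎

*Proof of Theorem 2.* Number the vertices $1,\dots,n$, with $n$ large. Balls of radius $\frac12\log_2n$ have at most $n/2$ vertices. Hall's theorem thus gives a permutation $v\mapsto v^*$ that moves each vertex by at least this distance.

There are $N=nm$ agents, and team $v$ consists of agents $(v-1)m+1,\dots,vm$. Its *routes* are the simple paths from $v$ to $v^*$ of length at most $C_0\log n$. List all routes, team by team, as $P_1,\dots,P_Q$.

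Take $m=n^{10\kappa}$ for a large fixed integer $\kappa$. Put $w=\sqrt m$, and let $D$ be an odd multiple of $4w$ of order $m^{4/5}$. The notation $O^*$ hides a power of $n$ whose exponent is independent of $\kappa$. Thus $Q=O^*(1)$, and we may assume that every hidden factor below is at most $m^{1/20}$.

**Step 1: drawing each route without self-crossings.** Divide the horizontal plane into squares of side $D$, called *plots*, indexed by $\mathbb Z^2$. Assign the plots $(10nj,0)$, $1\le j\le3n$, to the directed edges of the expander, and call them *rooms*.

For a given route, take a lattice path from $(0,0)$ to $(10n(3n+1),0)$ with no leftward step and no two consecutive vertical steps. Make it horizontal at its ends and at the abscissas of the rooms. Give it ordinate $-4j$ at the room of the route's $j$th edge, and ordinate $1$ at the other rooms.

Its translates by $(0,2l)$, $0\le l\le2n$, are disjoint. Join them alternately at their right and left ends. The resulting self-avoiding path of plots crosses exactly the rooms of the route, in order, each from left to right. The start and end plots are the same for all routes.

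Draw this path through the plot centers. In the left half of each room, insert a fixed serpentine in the lattice of spacing $4w$, of length
$$L_0=\Theta(D^2/w)=\Theta(m^{11/10}).$$
Round all corners with radius $2w$. This gives a simple curve, the *track* of $P_\ell$. Its length outside the serpentines is $O^*(D)$, so its total length lies in $[L_0,nL_0]$.

Parametrize the track on $[0,1]$ at constant speed. Let $\Gamma_\ell(s,\eta)$ be the point at distance $\eta\in[0,w]$ to its left. Normal coordinates are injective within distance $3w/2$, and the curvature is at most $1/(2w)$. Hence
$$\|\Gamma_\ell(s,\eta)-\Gamma_\ell(s',\eta')\|<1\ \Rightarrow\ |\eta-\eta'|<1,\quad |s-s'|\le\frac4{L_0}\le\frac1{4nN}. \tag{4}$$

In room $e$, let $g_e$ be the point of the straight part at distance $D/4$ from the right side. For $e\in P_\ell$, the track passes $g_e$ at a parameter $\sigma_{\ell e}$. For fixed $\ell$ these parameters are at least $1/n$ apart. With $\chi(t)=[1-2n|t|]$, we thus have $\sum_{e\in P_\ell}\chi(t-\sigma_{\ell e})\le1$.

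**Step 2: choosing routes.** Let $s\in[0,1]^N$ record the progress of the agents. Start from the admissible weighting $y\equiv4$, and process the teams in order.

For team $v$, subtract 2 from $y(v)$ and from $y(v^*)$. Both vertices now have slack at least 2. By Lemma 5, so do all vertices of some route of the team. Give its routes weights $\lambda_\ell$ that sum to one and are proportional to
$$\max\{0,\ \text{least slack on }P_\ell-1\}.$$
Put $\theta_\ell=m(\lambda_1+\dots+\lambda_\ell)$, and let $\mu_{i\ell}$ be the length of $[i-1,i]\cap[\theta_{\ell-1},\theta_\ell]$. Define
$$J_{\ell e}=\sum_i\mu_{i\ell}\,\chi(s_i-\sigma_{\ell e}).$$

For each route $P_\ell$ of the team and each $e\in P_\ell$, add $J_{\ell e}/m$ to $y$ at the head of $e$. The total added is at most one, and it lies on vertices of slack greater than one. So $y$ remains admissible. Every quantity is continuous in $s$. At the end, admissibility for single vertices gives
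$$\sum_{\ell:\,e\in P_\ell}J_{\ell e}\le3Bm\quad\text{for every }e. \tag{5}$$

Put $\beta_i=\sum_\ell\ell\mu_{i\ell}$. This is the average over $[i-1,i]$ of a nondecreasing integer-valued function. Hence the $\beta_i$ are nondecreasing, and each interval $(\ell,\ell+1)$ contains at most one of them. Call $i$ *regular* if some $\mu_{i\ell}=1$. At most $Q$ agents are not regular.

**Step 3: stacking the agents.** Define a unit-speed self-avoiding lattice path $(\eta(\alpha),z(\alpha))$, $A\le\alpha\le A(Q+1)$, starting at the origin. On $[A\ell,A(\ell+1)]$ it first runs back and forth through consecutive rows $0\le\eta\le w$, ending at $\eta=0$. This part is *floor* $\ell$. We choose $A=O(N)$ so that its length is $A-9\ge4N$. The path then climbs a *ladder* of height 9, whose middle third is a *landing*.

Put $\Gamma^\alpha=\Gamma_\ell$ on floor $\ell$ and on the adjoining thirds of ladders. Across a landing, interpolate linearly between $\Gamma_\ell$ and $\Gamma_{\ell+1}$. Let $R=2(w+\max z)$ and $H=40R(n+1)$, both $O^*(w)$. Place agent $i$ of team $v$ at $(\xi_i,z_i)$, where
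$$\alpha_i=A\beta_i+4\sum_{j<i}\chi(s_j-s_i),\qquad \xi_i=\Gamma^{\alpha_i}(s_i,\eta(\alpha_i)),\qquad z_i=z(\alpha_i)+40Rv. \tag{6}$$

An agent lies strictly inside ladder $\ell$ only if $\ell<\beta_i<\ell+1$. So each ladder has at most one agent in its interior.

Suppose agents $i<j$ are at distance less than 1. They belong to one team, and neither is on a landing, so they use the same $\Gamma_\ell$. By (4) and (6),
$$\alpha_j-\alpha_i\ge4(1-2nN|s_i-s_j|)\ge2.$$
However, their coordinates $\eta$ and $z$ both differ by less than 1. On a self-avoiding lattice path this forces $|\alpha_j-\alpha_i|<2$. This contradiction shows that all distances are at least 1.

**Step 4: narrowing the gates.** Fix $e$, and consider the agents with $\|\xi_i-g_e\|\le21H$. A regular one on floor $\ell$ has $e\in P_\ell$ and $|s_i-\sigma_{\ell e}|\le21H/L_0$. Replacing $s_i$ by $\sigma_{\ell e}$ in (6) changes $\alpha_i$ by $O^*(m^{2/5})\le w$.

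The regular agents of a floor have consecutive indices. The values $\alpha_i$ of those near $g_e$ therefore lie in an interval of length $4J_{\ell e}+2w$. Their heights lie in an interval of length $4J_{\ell e}/w+O(1)$. Define
$$\omega(\zeta)=\max_i\,\big[21-\|\xi_i-g_e\|/H\big]\,\big[2-|\zeta-z_i|\big].$$
By (5), and since there are at most $Q$ irregular agents, $\int\omega\le C_1w$ for an absolute constant $C_1\ge1$.

Let $\omega_0$ be the indicator of the heights of the ladders, including the shifts in (6). Let $b(\xi)$ be the distance from $\xi$ to the line along which the tracks pass $g_e$. Put
$$\Omega(\xi,\zeta)=\max\Big\{\Big[\tfrac{\|\xi-g_e\|}{10H}-1\Big],\ \omega_0(\zeta),\ \Big[2-\tfrac{b(\xi)}{10C_1w}\Big]\omega(\zeta)\Big\},\qquad Z(\xi,z)=\int_0^z\Omega(\xi,\zeta)\,d\zeta.$$
Replace each height $z_i$ by $Z(\xi_i,z_i)$. This changes nothing beyond horizontal distance $20H$ from $g_e$, so it can be done independently in every room.

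For $z\le H$, the function $Z$ is $\frac15$-Lipschitz in $\xi$. Moreover, $\Omega(\xi_i,\zeta)=1$ whenever $|\zeta-z_i|\le1$. This comes from the first term for distant agents, from the second for agents on landings, and from the third for the rest.

Two agents at horizontal distance below $1/2$ had heights more than $4/5$ apart. Their new heights are thus more than $4/5-1/10$ apart. We obtain a continuous configuration $F(s)$ with all distances at least $1/2$.

Let the *prism* of a room be its interior times $(-1,H+1)$. Its *wall* is the closed vertical cross-section through $g_e$ perpendicular to the tracks. The *gate* is the set of wall points at distance less than 1 from some position $F_i(s)$.

Consider an agent within distance 1 of the wall. If $b(\xi_i)\le20C_1w$, the first term of $\Omega$ vanishes, and its height is at most $9Q+C_1w=O(w)$. Otherwise it is on a landing, and the third term vanishes. It is then within $O(1)$ of one of $Q$ fixed curves of length $O(D)$. The gate is therefore covered by
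$$O(w^2+QD)=O(m) \tag{7}$$
unit discs in the wall.

**Step 5: the workspace and controller.** Team $v$ moves between two regions of radius $R$, centered at height $40Rv$ above the centers of the start and end plots. Let $\Sigma$ consist of all points
$$\big(\Gamma^\alpha(t,\eta(\alpha)),\,z(\alpha)+40Rv\big),\qquad t\in[0,1],$$
with $\alpha$ on a floor of team $v$ or on a ladder between two of its floors.

Let $\mathcal W$ be the union of the prisms, the open balls of radius $15R$ about the region centers, and the open $\frac14$-neighborhood of $\Sigma$. Remove from it each wall except for its gate. With $r=1/5$, Assumption 1 holds and $\log(r_0/r)=\Theta(\log n)$.

Every $F(s)$ is safe, and no agent meets a region of another team. Agent $i$ is in its start region when $s_i=0$, and in its target when $s_i=1$. All of this holds with a positive margin. Approximate $F$ uniformly by a smooth map, and let $s_i$ rise smoothly from 0 to 1 in the $T$ time units after agent $i$'s request. Tracking $F(s(t))$ by (2) gives a sound continuous controller.

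**Step 6: blind controllers.** Suppose a blind one exists for radius $r'\ge(\log n)^{-1/2}$, and put $\rho=\min\{r',1\}$. Lemma 1 gives $N$ paths in $\mathcal W$ from start regions to targets, mutually more than $2\rho$ apart.

Let $E$ consist of the points of $\mathcal W$ at ladder heights that lie either above a plot boundary, or outside the rooms and within horizontal distance 1 of a track. It is covered by $O^*(D)$ unit balls. So it meets at most $O^*(D\rho^{-3})\le N/2$ of the paths.

Remove $E$ and the gates, and label what remains as follows.

- In the prism of the edge $(v,v')$, use $v$ to the left of the wall and $v'$ to its right.
- Outside the rooms, the neighborhood of each floor is a tube along its track. Label the piece between two consecutive rooms by the vertex their edges share.
- For team $v$, label the first pieces of its tubes, and its part of $\mathcal W$ above the start plot, by $v$. Use $v^*$ in the same way at the end.

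The unlabeled points lie near landings, and $E$ separates them from the labeled ones. The label is locally constant, and crossing a gate changes it along one edge of the expander. A path that avoids $E$ therefore meets at least $\frac12\log_2n$ gates. By (7), each of the $3n$ gates meets $O(m/\rho^2)$ paths. Hence
$$\tfrac14\,nm\log_2n\le Cnm/\rho^2,$$
and $r'=O(1/\sqrt{\log n})$. ∎

### D. An Exact Condition for Distant Regions

Let $N_k$ be the number of agents with $k\in\mathcal K_i$.

**Theorem 3.** Let $d=3$. A sound continuous controller can exist only if the following holds:

$(*)$ For every $k$, a sphere of radius $r_k-r$ contains $N_k$ points at mutual distances greater than $2r$.

Conversely, there is a $\Lambda$, depending only on $N,K,r$ and the $r_k$, with the following property. If $\mathcal W$ is convex, the balls $\mathcal B(p_k,2\Lambda)$ are disjoint and contained in $\mathcal W$, and $(*)$ holds, then a lane system exists. Its path for a transition $(k,k')$ stays within distance $\Lambda$ of the segment $[p_k,p_{k'}]$.

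*Proof.* Each of the $N_k$ agents has a transition entering or leaving $k$. Lemma 2 with $f_i(x)=\|x-p_k\|-(r_k-r)$ gives $(*)$.

Conversely, choose unit vectors $v_{ik}$ and radii $0<\rho_k<r_k-r$ with $\rho_k\|v_{ik}-v_{jk}\|>2r$ for $i\ne j$. Join the resting point $p_k+\rho_kv_{ik}$ radially to $a_{ik}=p_k+\Lambda v_{ik}$. These segments are more than $2r$ apart. Each $a_{ik}$ is at distance at least $\gamma\Lambda$ from all region centers and from the other agents' segments, where $\gamma\in(0,1]$ depends only on the radii.

For each transition $(k,k')$ of each agent $i$, choose $\zeta$ independently and uniformly in $\mathcal B(0,\Lambda)$. Use the polygonal path
$$a_{ik},\quad p_k+\zeta,\quad p_{k'}+\zeta,\quad a_{ik'}.$$
Let $X$ be a fixed segment or point at distance at least $\lambda$ from both ends, where $2\varepsilon\le\lambda\le\Lambda$. We claim that the path comes within $\varepsilon$ of $X$ with probability $O(\varepsilon/\lambda)$.

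For the first piece, take a plane containing $a_{ik}$ and $X$. An approach within $\varepsilon$ forces $p_k+\zeta$ to lie within $4\varepsilon\Lambda/\lambda$ of this plane. The last piece is symmetric. For the middle piece, a plane containing $X$ and parallel to $p_{k'}-p_k$ confines $\zeta$ to a slab of width $2\varepsilon$. This proves the claim.

First take $\lambda=\gamma\Lambda$ and $\varepsilon=\sqrt\Lambda$. With probability tending to one as $\Lambda\to\infty$, every path stays $\sqrt\Lambda$ away from the region centers and the other agents' radial segments. Next, condition on a path of another agent that has this property, and take $\lambda=\sqrt\Lambda$ and $\varepsilon=2r$. A union bound shows that, for large $\Lambda$, all required separations hold with positive probability. Convexity keeps the bodies in $\mathcal W$. ∎

### E. The Planar Case

**Theorem 4.** Let $d=2$, and let all agents have the same connected, symmetric transition graph on the $K$ regions.

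1. If $N\ge3$ and some vertex has degree at least 3, no sound continuous controller exists for any $r>0$.
2. If $N\le2$ or the graph is a path or a cycle, and $\mathcal W$ is convex, a lane system exists for all sufficiently small $r$.

*Proof.* 1) Let a vertex have neighbors numbered $1,2,3$, and let $Y$ be the corresponding star. Apply Lemma 1 with three agents at its center. Let $\gamma_i(s)$ be the value of $F_i$ when $s_i=s\in Y$ and all other coordinates are at their centers.

Consider the loop in $Y\times Y$
$$(1,2)\to(3,2)\to(3,1)\to(2,1)\to(2,3)\to(1,3)\to(1,2),$$
in which each arrow moves one coordinate through the center. Along it, one coordinate is always at a leaf whose region the other avoids. Hence $\gamma_i(s)-\gamma_j(t)\ne0$ on the loop, even when $i=j$.

For $i\ne j$, write $F(s,t)$ for the value at $s_i=s$, $s_j=t$, with the other coordinates at their centers. Scaling toward the center gives the homotopy
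$$F_i(s,\lambda t)-F_j(\lambda s,t),\qquad0\le\lambda\le1,$$
which is nonzero on the loop for the same reason. At $\lambda=1$ it extends without zeros to the contractible space $Y\times Y$. So $\gamma_i(s)-\gamma_j(t)$ has winding number zero.

Extend each $\gamma_i$ inside the leaf regions so that it ends at $p_1,p_2,p_3$. This changes no winding number. The three arrows that move $s$ now sweep a total angle $A_i$ that depends only on $i$. The other three are the same arrows with the coordinates exchanged, so they sweep $A_j$. Thus $A_i+A_j=0$ for all distinct $i,j\le3$, which forces $A_1=0$.

Now take $i=j=1$. The first three arrows sweep the total angle $A_1$, and carry $p_1-p_2$ to its negative. Hence $A_1$ is an odd multiple of $\pi$, a contradiction.

2) A homeomorphism of $\mathcal W$ onto the plane can take the regions to equal discs placed along a line or a circle, in any order. For $N\le2$, use a line. Give one agent a star with its hub above the line and a leaf in each disc, and give the other a disjoint star with its hub below.

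For a path or a cycle, place the discs in order along a circle, and give the agents nearby concentric circles. In both cases the networks are disjoint and compact, and each transition avoids the other regions. Their preimages form a lane system for small $r$. ∎

**Remark 1.** In the timed convention, asking for soundness only for almost all request times gains nothing. By continuity, soundness on a dense set of finite schedules implies soundness on all schedules for every smaller radius.

**Remark 2.** The timed results apply to articulated agents through inner and outer balls. The necessary conditions use only that the body contains $\mathcal B(x_i,r)$. The constructions use only that it is contained in this ball, and (2) can hold the arm near a nonsingular posture without self-collision. In Theorem 3, a communication link is also preserved if its range exceeds, by more than $2\Lambda$, all distances between the centers of the two agents' current start and target regions.

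## V. EXAMPLES

Suppose that all $N$ agents use one region in 3D. A radius of order $rN^{1/3}$ lets them fit inside it, as [1, Assumption 2] requires. Theorem 3 requires a radius of order $r\sqrt N$. Between these scales, every continuous controller fails from every initial state for some schedule, however far apart the regions are.

The simulation in [1] has three planar agents and three regions. With all transitions allowed, its graph is a cycle, so small agents admit lanes. If a fourth region is added, with transitions to and from one of the three, Theorem 4 excludes every sound continuous controller.

Finally, let $N$ agents move between two large halls separated by a flat wall with a circular door of radius $\rho$. Lemma 2 puts all of them in the doorway at once, so $r\le\rho/\sqrt N$. A first-come-first-served rule needs only $r<\rho$. The continuity hypothesis of Theorem 1 therefore cannot be removed.

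## VI. CONCLUSIONS AND FUTURE WORKS

Under Assumption 1, the largest advantage in agent radius that continuous feedback can have over private lanes is $\Theta(\sqrt{\log(r_0/r)})$. Up to this factor, the static cut condition (3) decides whether an asynchronous abstraction can be realized continuously. We also gave exact conditions for isolated regions in convex 3D workspaces, and for small planar agents with a common symmetric transition graph.

It remains open to treat regions without proportional clearance, to include communication links among general obstacles, and to decide whether the controller of [1] completes asynchronous plans almost surely when there is no deadline.

## REFERENCES

[1] C. K. Verginis and D. V. Dimarogonas, "Robust decentralized abstractions for multiple mobile manipulators," arXiv:1703.08692, 2017.

[2] D. Boskos and D. V. Dimarogonas, "Decentralized abstractions for feedback interconnected multi-agent systems," arXiv:1502.08037, 2015.

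[3] M. Guo, J. Tumova, and D. V. Dimarogonas, "Communication-free multi-agent control under local temporal tasks and relative-distance constraints," arXiv:1410.8673, 2014.

[4] C. K. Verginis and D. V. Dimarogonas, "Mode switching decentralized multi-agent coordination under local temporal logic tasks," arXiv:1803.08288, 2018.

[5] J. Gregoire, S. Bonnabel, and A. de La Fortelle, "Robust multirobot coordination using priority encoded homotopic constraints," arXiv:1306.0785, 2013.

[6] H. Sinhmar, V. Srivastava, and N. E. Leonard, "Neuromorphic decision dynamics for deadlock-free safe navigation in congested environments," arXiv:2610.33271, 2026.

[7] L. Lamport, "Buridan's principle," *Foundations of Physics*, vol. 42, 2012.

[8] M. Mendler and T. Stroup, "Newtonian arbiters cannot be proven correct," *Formal Methods in System Design*, vol. 3, 1993.

[9] W. Kulpa, "The Poincaré–Miranda theorem," *American Mathematical Monthly*, vol. 104, 1997.

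[10] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *Journal of the ACM*, vol. 46, 1999.

[11] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *Journal of Computer and System Sciences*, vol. 69, 2004.

[12] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," *Proc. STOC*, 2008.

[13] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, 1987.

[14] A. N. Kolmogorov and Ya. M. Barzdin, "On the realization of networks in three-dimensional space," *Problemy Kibernetiki*, vol. 19, 1967.

[15] P. Feldman, J. Friedman, and N. Pippenger, "Wide-sense nonblocking networks," *SIAM Journal on Discrete Mathematics*, vol. 1, 1988.

[16] E. Alkin, A. Miroshnikov, and A. Skopenkov, "Invariants of almost embeddings of graphs in the plane," arXiv:2410.09860, 2024.

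[17] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 7, 2002.

[18] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bulletin of the AMS*, vol. 43, 2006.
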